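\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\D}[2]{D\!\left(#1\middle\|#2\right)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\C}{\mathbb{C}}
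\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}

\title{Blind catalysts for multiple-state boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A box is a tuple $(\rho_1,\ldots,\rho_m,\sigma)$ of quantum states, transformed by applying one channel to all of its members. The catalysts used for such transformations are boxes themselves, so they may simply reveal the index $i$. We ask what remains possible when the catalyst does not know the index. We work in finite dimensions with invertible reference states $\sigma$. The reference state is transformed exactly and the marginal of the catalyst is returned exactly, while an arbitrarily small error, including correlation with the catalyst, is allowed in the other outputs. We show that a catalyst independent of $i$ exists if and only if some channel maps every $\rho_i$ to its target and the relative entropy to the reference state does not increase for any state in the affine hull of the $\rho_i$. When the states of the initial box are distinct, we also characterize the transformations enabled by any prescribed information about the index. In particular, an arbitrarily weak dependence on $i$ replaces the affine hull with the convex hull. As an application, the thermodynamic capacity of a channel is its single-shot work cost under Gibbs-preserving maps, given a correlated catalyst that is returned exactly for every input.
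\end{abstract}

\section{Introduction}

In the resource theory of asymmetric distinguishability \cite{wang2019resource}, pairs of states are compared by asking whether a single channel maps one pair to the other. Bunth and Vrana \cite{bunth2020asymptotic} extended this setting to boxes $(\rho_1,\ldots,\rho_m,\sigma)$ of several states, ordered by a generalization of relative submajorization \cite{renes2016relative}. Their sufficient condition for a catalytic transformation involves only the pairs $(\rho_i,\sigma)$. The catalyst in their result is another box $(\omega_1,\ldots,\omega_m,\tau)$, as it is in later work on families of states \cite{bunth2021equivariant} and on matrix majorization \cite{farooq2023matrix}. In other words, whenever the system is in the unknown state $\rho_i$, the catalyst is supplied in the matching state $\omega_i$.

This is a strong form of assistance. The states $\omega_i$ may be orthogonal, in which case the index can be read from the catalyst and the problem splits into $m$ unrelated problems about pairs (Remark~\ref{rem:register}). In thermodynamic terms, $\sigma$ and $\tau$ are Gibbs states and the catalyst is a machine that processes an input in one of the states $\rho_i$. One would expect the machine to be prepared before the input is chosen. We are thus led to ask: \emph{which transformations are possible with a blind catalyst, one with $\omega_1=\cdots=\omega_m$? More generally, how much does the catalyst have to know?}

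We answer these questions for correlated catalysis. Let $(\rho_1,\ldots,\rho_m,\sigma)$ and $(\rho'_1,\ldots,\rho'_m,\sigma')$ be boxes of normalized states on finite dimensional spaces, with $\sigma$ and $\sigma'$ invertible. We call $(\omega_1,\ldots,\omega_m,\tau)$ an $\epsilon$-catalyst if there is a channel that maps $\sigma\otimes\tau$ to $\sigma'\otimes\tau$, and maps each $\rho_i\otimes\omega_i$ to a state that is $\epsilon$-close to $\rho'_i\otimes\omega_i$ and whose second marginal is exactly $\omega_i$ (see Section~\ref{sec:catalysts} for precise definitions). The catalyst may depend on $\epsilon$, and we do not characterize the case $\epsilon=0$. Our main results are the following.
\begin{enumerate}
\item\label{it:blind} A blind $\epsilon$-catalyst exists for every $\epsilon>0$ iff there is a channel $S$ with $S(\rho_i)=\rho'_i$ for all $i$, and
\begin{equation}\label{eq:secondlaw}
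\D{\sum_i\lambda_i\rho_i}{\sigma}\ge\D{\sum_i\lambda_i\rho'_i}{\sigma'}
\end{equation}
holds for all real $\lambda_1,\ldots,\lambda_m$, \emph{possibly negative}, such that $\sum_i\lambda_i\rho_i$ is a state. The channel $S$ is not required to map $\sigma$ to $\sigma'$.
\item\label{it:informed} Suppose that $\rho_1,\ldots,\rho_m,\sigma$ are distinct. Let $\varphi_1,\ldots,\varphi_m$ be states of a finite dimensional system with maximally mixed state $\pi$. For every $\epsilon>0$ there is an $\epsilon$-catalyst that carries, up to $\epsilon$, the same information about $i$ as $\varphi_i$ iff there is a channel $S$ with $S(\rho_i\otimes\varphi_i)=\rho'_i\otimes\varphi_i$ for all $i$, and
\begin{equation}\label{eq:informedlaw}
\D{\sum_ip_i\rho_i\otimes\varphi_i}{\sigma\otimes\pi}\ge\D{\sum_ip_i\rho'_i\otimes\varphi_i}{\sigma'\otimes\pi}
\end{equation}
holds for every probability vector $p$.
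\end{enumerate}

As a special case of \ref{it:informed}, orthogonal states $\varphi_i$ leave only the inequalities \eqref{eq:secondlaw} at the $m$ points $\rho_i$. Identical states $\varphi_i$ describe catalysts that depend on $i$ arbitrarily weakly, and then \eqref{eq:secondlaw} is required on the convex hull. By \ref{it:blind}, an exactly blind catalyst requires it on the affine hull, which may contain states that cannot be obtained by mixing the possible inputs. The three conditions differ already for a qubit (Example~\ref{ex:qubit}).

Two extreme cases of \ref{it:blind} are known. For $m=1$ it is the theorem of Shiraishi and Sagawa \cite{shiraishi2021quantum}, conjectured in \cite{wilming2017axiomatic} and proved earlier for classical states in \cite{muller2018correlating,rethinasamy2020relative}. When the $\rho_i$ span all operators, the catalyst is returned for every input, and Son et al.\ \cite{son2024robust} showed that such a catalyst gives no advantage over Gibbs-preserving maps. In our criterion this is seen by evaluating \eqref{eq:secondlaw} at $\sigma$. To our knowledge, no characterization was available between these extremes. Catalysts that carry information about an index were studied in \cite{azuma2008quantum} without a reference state. The universal catalysts of \cite{lipka2021all} address a different problem, in which the channel depends on the input and the catalyst is returned approximately.

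Between the two extremes lies the case of a completely unknown input accompanied by a known amount of work. Here \ref{it:blind} shows that the work needed for a single use of a channel is its thermodynamic capacity (Corollary~\ref{cor:capacity}). Faist, Berta and Brand\~ao \cite{faist2019thermodynamic} identified this quantity as the cost per copy of many parallel uses (see also \cite{navascues2015nonthermal}).

The proof in \cite{shiraishi2021quantum} converts a many-copy transformation into a catalytic one by the method of \cite{duan2005multiple}. The resulting catalyst stores copies of the input, so it is far from blind, and we need a different construction. Our catalyst is a ladder of $L$ levels with a small spacing $\kappa$, similar to the weight of \cite{skrzypczyk2014work} and the coherence reservoir of \cite{aberg2014catalytic}. There are two key steps. The first is to show that \eqref{eq:secondlaw} on the affine hull allows us to implement $S$ so that the mean displacement of the ladder is bounded, for every $i$, by a number of levels independent of $\kappa$. The second is to erase \emph{exactly} the information about $i$ that is left on the ladder. We do this by discarding the ladder at a rate $O(1/L)$ and replacing it with a state that depends on the input in a compensating way. A replacement consumes about $\kappa L$ inputs, up to a constant factor, so only a fraction $O(\kappa)$ of the inputs is lost.

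The paper is organized as follows. Section~\ref{sec:preliminaries} collects facts about entropies, sequential tests and band matrices. In Section~\ref{sec:catalysts} we define the catalysts, prove the necessary conditions, and show how to make an exact catalyst from a system that degrades slowly. In Section~\ref{sec:ladder} we study channels coupled to a ladder. The two characterizations are proved in Section~\ref{sec:conditions}, and Section~\ref{sec:applications} contains the applications.

\section{Preliminaries}\label{sec:preliminaries}

Apart from $\ell^2(\Z)$, all Hilbert spaces are finite dimensional. Logarithms are natural, $\norm{\cdot}$ is the operator norm (the supremum norm for functions), $H$ is the von Neumann entropy and $\D{\rho}{\sigma}=\Tr\rho(\log\rho-\log\sigma)$. We use the data processing inequality and the superadditivity property
\begin{equation}\label{eq:superadditive}
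\D{\rho_{12}}{\sigma_1\otimes\sigma_2}\ge\D{\Tr_2\rho_{12}}{\sigma_1}+\D{\Tr_1\rho_{12}}{\sigma_2},
\end{equation}
which is an equality for product states. The Holevo quantity of states $\rho_1,\ldots,\rho_m$ with probabilities $p$ is $I_p(\rho_i)=H(\sum_ip_i\rho_i)-\sum_ip_iH(\rho_i)$. It does not increase under channels, and
\begin{equation}\label{eq:holevo}
\D{\sum_ip_i\rho_i}{\sigma}=\sum_ip_i\D{\rho_i}{\sigma}-I_p(\rho_i).
\end{equation}
By the Alicki--Fannes inequality \cite{alicki2004continuity}, $I_p$ is uniformly continuous in the trace norm, with a modulus that depends on $m$ but not on the dimension.

A \emph{sequential test} on $\cH$ consists of a finite set $\Gamma$ with three distinct elements $0,+,-$, and a POVM $(\Pi_{y|x})_{y\in\Gamma}$ on $\cH$ for each $x\notin\{+,-\}$. A state $\rho$ determines a Markov chain that starts at $0$, has transition probabilities $\Tr\rho\Pi_{y|x}$, and stops at $+$ or $-$. Let $n_\rho(x)$ be the expected number of visits to $x$, counting the initial and final ones. Then
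\begin{equation}\label{eq:visits}
n_\rho(y)=\sum_{x\notin\{+,-\}}n_\rho(x)\Tr\rho\Pi_{y|x}\qquad\text{for }y\neq0,
\end{equation}
and $n_\rho(+)+n_\rho(-)=1$ if all the $n_\rho(x)$ are finite. We need the following form of Wald's test \cite{wald1945sequential}. It is important that the bound on the duration does not depend on $\zeta$.

\begin{lemma}\label{lem:wald}
Let $\rho_1,\ldots,\rho_m$ be states different from the invertible state $\sigma$. There is a constant $C_0\ge1$ such that for all $w\ge1$ and $\zeta>0$ there is a sequential test with $0<n_\sigma(x)<\infty$ for all $x\in\Gamma$ and
\begin{equation}
n_\sigma(+)\le e^{-w},\qquad n_{\rho_i}(-)\le\zeta,\qquad\sum_{x\in\Gamma}n_{\rho_i}(x)\le C_0w
\end{equation}
for all $i$. If $\sigma$ is not in the linear span of the $\rho_i$, then the test can be chosen so that $n_{\rho_i}$ does not depend on $i$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma$ is not in the span. The functional $\Tr$ on the span can be extended with the value $-1$ at $\sigma$, so there is a Hermitian $Y$ with $\Tr\rho_iY=1$ and $\Tr\sigma Y=-1$. Run a nearest neighbor walk on $\Z$ that steps up on the outcome $I/2+Y/(4\norm{Y})$ and down otherwise, and stop it at $b_+>0$ or $-b_-<0$. The probability of an upward step is some $q\in[\frac14,\frac12)$ under $\sigma$ and some $p>\frac12$ under every $\rho_i$. Hence $n_\sigma(+)\le(\frac{q}{1-q})^{b_+}$ and $n_{\rho_i}(-)\le(\frac{1-p}{p})^{b_-}$. By Wald's identity, the expected number of steps under $\rho_i$ is at most $b_+/(2p-1)$. It suffices to take $b_+=\lceil w/\log\frac{1-q}{q}\rceil$ and $b_-$ large.

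In the general case, let $P_\rho$ be the outcome distribution of a finite informationally complete POVM with nonzero elements. For two independent outcomes $j,k$, the variable
\begin{equation}
Y(j,k)=1_{j=k}-P_\sigma(j)-P_\sigma(k)+\norm[2]{P_\sigma}^2-c
\end{equation}
has mean $\norm[2]{P_\rho-P_\sigma}^2-c$. For small $c>0$ this is positive for every $\rho_i$ and negative for $\sigma$. We use two copies per step, record the first outcome in $\Gamma$, and step up with probability $\frac12+Y(j,k)/(4\norm{Y})$. The estimates above then hold with the smallest of the probabilities $p$.
\end{proof}

We turn to band matrices. Let $W\ket{x}=\ket{x+1}$ be the shift on $\ell^2(\Z)$. We identify $\C^L$ with the span of $\ket{1},\ldots,\ket{L}$ and let $P$ be the projection onto it. From now on $O(\cdot)$ and $o(\cdot)$ refer to the limit $L\to\infty$ with all other data fixed, and to the operator norm in the case of operators. An integral $\int$ without limits is over the unit circle, with the uniform probability measure.

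A \emph{symbol} is a finite sum $f(s,z)=\sum_hf_h(s)z^h$, where $|z|=1$ and the $f_h$ are smooth functions on $[0,1]$. We let $\Op(f)$ be the operator on $\C^L$ with entries
\begin{equation}
\Op(f)_{xy}=f_{x-y}\left(\frac{x+y}{2L}\right).
\end{equation}
It is Hermitian when $f$ is real. We will often use that the norm of a matrix of fixed bandwidth is at most a constant times its largest entry in absolute value. The next lemma is an elementary version of G\aa rding's inequality.

\begin{lemma}\label{lem:garding}
If $f\ge0$, then $\Op(f)\ge-o(1)I$. For every real symbol $f$,
\begin{equation}\label{eq:tracenorm}
\norm[1]{\Op(f)}\le L\int\max_s|f(s,z)|+o(L).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=\lceil\sqrt L\rceil$. For an interval $J\subseteq\Z$ of $\ell$ points, let $P_J$ project onto the levels in $J\cap[1,L]$. If $x$ is such a level, then $P_J\Op(f)P_J$ differs by $O(\ell/L)$ from a compression of $f(x/L,W)\ge0$, uniformly in $J$. Since $\sum_JP_J=\ell I$, the operator $\ell^{-1}\sum_JP_J\Op(f)P_J$ is at least $-O(\ell/L)I$. Its entries are those of $\Op(f)$ multiplied by $\max\{1-|x-y|/\ell,0\}$, so it differs from $\Op(f)$ by $O(1/\ell)$. This proves the first claim.

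If $f_0(z)$ is a trigonometric polynomial with $|f|\le f_0$, then $\pm\Op(f)\le\Op(f_0)+o(1)I$, and therefore $\norm[1]{\Op(f)}\le L\int f_0+o(L)$. Such polynomials approximate $\max_s|f(s,z)|$ uniformly.
\end{proof}

\section{Catalysts for boxes}\label{sec:catalysts}

In this paper a \emph{box} is a tuple $(\rho_1,\ldots,\rho_m,\sigma)$ of states on a common space with $\sigma$ invertible. These are the normalized boxes of \cite{bunth2020asymptotic}. We fix an initial box $(\rho_1,\ldots,\rho_m,\sigma)$ on $\cH$ and a target box $(\rho'_1,\ldots,\rho'_m,\sigma')$ on $\cH'$.

\begin{definition}\label{def:catalyst}
A box $(\omega_1,\ldots,\omega_m,\tau)$ on $\cK$ is an \emph{$\epsilon$-catalyst} if there is a channel $T:\cB(\cH\otimes\cK)\to\cB(\cH'\otimes\cK)$ such that for all $i$
\begin{equation}
\begin{aligned}
T(\sigma\otimes\tau)&=\sigma'\otimes\tau,\\
\Tr_{\cH'}T(\rho_i\otimes\omega_i)&=\omega_i,\\
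\norm[1]{T(\rho_i\otimes\omega_i)-\rho'_i\otimes\omega_i}&\le\epsilon.
\end{aligned}
\end{equation}
It is \emph{blind} if $\omega_1=\cdots=\omega_m$.
\end{definition}
For $\epsilon=0$ this is catalytic relative submajorization of normalized boxes \cite[Proposition 3.3]{bunth2020asymptotic}. We compare the information in two families of states in the manner of Le Cam \cite{lecam1964sufficiency}.

\begin{definition}
The families $(\omega_i)_{i=1}^m$ and $(\varphi_i)_{i=1}^m$ are \emph{$\epsilon$-equivalent} if there are channels $\Phi$ and $\Phi'$ such that $\norm[1]{\Phi(\varphi_i)-\omega_i}\le\epsilon$ and $\norm[1]{\Phi'(\omega_i)-\varphi_i}\le\epsilon$ for all $i$.
\end{definition}

\begin{remark}\label{rem:register}
Without a restriction on the catalyst, the problem is pairwise for every $\epsilon\ge0$. Suppose that $(\omega_i,\tau_i)$ on $\cK_i$ is an $\epsilon$-catalyst for transforming $(\rho_i,\sigma)$ into $(\rho'_i,\sigma')$, with channel $T_i$. Then $(\omega_1,\ldots,\omega_m,\frac1m\bigoplus_i\tau_i)$ on $\bigoplus_i\cK_i$ is an $\epsilon$-catalyst for the boxes: one measures the summand and applies the corresponding $T_i$.
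\end{remark}

The necessary conditions follow from superadditivity, as they do for pairs \cite{wilming2017axiomatic}.

\begin{proposition}\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item If a blind $\epsilon$-catalyst exists for every $\epsilon>0$, then there is a channel $S$ such that $S(\rho_i)=\rho'_i$ for all $i$ and $\D{\rho}{\sigma}\ge\D{S(\rho)}{\sigma'}$ for every state $\rho$ in the linear span of the $\rho_i$.
\item If for every $\epsilon>0$ there is an $\epsilon$-catalyst such that $(\omega_i)_i$ is $\epsilon$-equivalent to $(\varphi_i)_i$, then there is a channel $S$ with $S(\rho_i\otimes\varphi_i)=\rho'_i\otimes\varphi_i$ for all $i$, and \eqref{eq:informedlaw} holds for every probability vector $p$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a blind catalyst with common state $\omega$, let $S_\epsilon(X)=\Tr_\cK T(X\otimes\omega)$. If $\rho$ is a state in the span, then $\Tr_{\cH'}T(\rho\otimes\omega)=\omega$ by linearity. Data processing and \eqref{eq:superadditive} give
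\begin{equation}
\D{\rho}{\sigma}+\D{\omega}{\tau}\ge\D{S_\epsilon(\rho)}{\sigma'}+\D{\omega}{\tau}.
\end{equation}
Any limit point $S$ of the channels $S_\epsilon$ as $\epsilon\to0$ has the stated properties.

For the second part, let $S$ be a limit point of $(\id\otimes\Phi')\circ T\circ(\id\otimes\Phi)$. Write $\Omega_i=T(\rho_i\otimes\omega_i)$ and apply data processing to $\sum_ip_i\rho_i\otimes\omega_i$. Using \eqref{eq:holevo} and \eqref{eq:superadditive} and cancelling $\sum_ip_i\D{\omega_i}{\tau}$, we get
\begin{equation}
\sum_ip_i\D{\rho_i}{\sigma}-I_p(\rho_i\otimes\omega_i)\ge\sum_ip_i\D{\Tr_\cK\Omega_i}{\sigma'}-I_p(\Omega_i).
\end{equation}
Here $I_p(\rho_i\otimes\omega_i)\ge I_p(\rho_i\otimes\Phi'(\omega_i))$, which tends to $I_p(\rho_i\otimes\varphi_i)$. On the other side, $\Omega_i$ is $2\epsilon$-close to $\rho'_i\otimes\Phi(\varphi_i)$, and $I_p(\rho'_i\otimes\Phi(\varphi_i))\le I_p(\rho'_i\otimes\varphi_i)$. Since the continuity of $I_p$ is independent of the dimension, the limit $\epsilon\to0$ gives
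\begin{equation}
\sum_ip_i\D{\rho_i}{\sigma}-I_p(\rho_i\otimes\varphi_i)\ge\sum_ip_i\D{\rho'_i}{\sigma'}-I_p(\rho'_i\otimes\varphi_i).
\end{equation}
Adding $\sum_ip_i\D{\varphi_i}{\pi}$ to both sides and using \eqref{eq:holevo}, we obtain \eqref{eq:informedlaw}.
\end{proof}

For the converse we will construct a system $\cQ$ that performs the transformation but degrades slowly. The next proposition turns it into an exact catalyst. The additional error is proportional to the rate $\mu$ of replacing $\cQ$ times the cost $w$ of one replacement.

\begin{proposition}\label{prop:renewal}
Suppose that $\rho_i\neq\sigma$ for all $i$, and let $C_0$ be as in Lemma~\ref{lem:wald}. Let $\xi$ and $\tau_0$ be states on $\cQ$ with $\tau_0$ invertible, let $\eta\in(0,1)$, and let $\Theta:\cB(\cH\otimes\cQ)\to\cB(\cH'\otimes\cQ)$ be completely positive with
\begin{equation}\label{eq:theta}
\Theta^*(I)\le(1-\eta)I,\qquad\Theta(\sigma\otimes\tau_0)\le(1-\eta/2)\,\sigma'\otimes\tau_0.
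\end{equation}
Put $\Theta_i(X)=\Tr_{\cH'}\Theta(\rho_i\otimes X)$ and $w=\log(4\|\tau_0^{-1}\|/\eta)$. Let $\xi_i$ and $\mu$ be as in one of the following two cases.
\begin{enumerate}[(a)]
\item $\xi_i=\eta\sum_{t\ge0}\Theta_i^t(\xi)$ and $\mu=\eta$.
\item $\xi_i=\xi$, the state $\sigma$ is not in the span of the $\rho_i$, and there is a map $\Xi_0:\cB(\cH)\to\cB(\cQ)$ with positive definite Choi operator such that $\Xi_0^*(I)\le\mu I$ and $\xi-\Theta_i(\xi)=\Xi_0(\rho_i)$ for all $i$.
\end{enumerate}
Suppose that $\nu_1,\ldots,\nu_m$ are states on $\cQ$ with
\begin{equation}\label{eq:nu}
\norm[1]{\xi_i-\nu_i}\le\delta,\qquad\norm[1]{\Theta(\rho_i\otimes\nu_i)-\rho'_i\otimes\nu_i}\le\delta,
\end{equation}
and let $\epsilon=6\delta+12C_0\mu w$. Then there is an $\epsilon$-catalyst on a space containing $\cQ$ such that $\norm[1]{\omega_i-\nu_i}\le\epsilon$ for all $i$. In case (b) it is blind.
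\end{proposition}
\begin{proof}
Take a test from Lemma~\ref{lem:wald} with this $w$ and with $\zeta$ to be specified, and let $\cK=\cQ\oplus\C^\Gamma$. We regard $n_\rho$ as a diagonal operator on $\C^\Gamma$. The channel $T$ depends on a completely positive trace nonincreasing map $\Xi:\cB(\cH)\to\cB(\cQ)$ and a state $\vartheta$ on $\cH'\otimes\cQ$. It first measures whether the catalyst is in $\cQ$ or at a point $x\in\Gamma$, and then acts as follows:
\begin{equation}
\begin{aligned}
\text{on }\cQ:&\quad X\mapsto\Theta(X)+[\Tr X-\Tr\Theta(X)]\,\sigma'\otimes\proj{0},\\
\text{at }x\notin\{+,-\}:&\quad X\mapsto\sigma'\otimes\textstyle\sum_y\Tr(X\Pi_{y|x})\proj{y},\\
\text{at }+:&\quad X\mapsto\sigma'\otimes\Xi(X)+[\Tr X-\Tr\Xi(X)]\,\sigma'\otimes\proj{0},\\
\text{at }-:&\quad X\mapsto\Tr(X)\,\vartheta.
\end{aligned}
\end{equation}

We first choose $\vartheta$ as a function of $\Xi$. With $q=n_\sigma(+)\le e^{-w}\le\frac14$, let
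\begin{equation}\label{eq:vartheta}
J=\frac{1-\Tr\Theta(\sigma\otimes\tau_0)}{1-q+q\Tr\Xi(\sigma)},\qquad
\vartheta=\frac{\sigma'\otimes\tau_0-\Theta(\sigma\otimes\tau_0)-Jq\,\sigma'\otimes\Xi(\sigma)}{J(1-q)}.
\end{equation}
Then $0<J\le2$ and $\Tr\vartheta=1$. Also $Jq\,\Xi(\sigma)\le2e^{-w}I\le\frac\eta2\tau_0$, so $\vartheta\ge0$ by \eqref{eq:theta}. The positive definite operator $\hat\tau=\tau_0\oplus Jn_\sigma$ satisfies $T(\sigma\otimes\hat\tau)=\sigma'\otimes\hat\tau$. Indeed, the $\cQ$ blocks agree by \eqref{eq:vartheta}, and the blocks at $y\neq0$ agree by \eqref{eq:visits}. The blocks at $0$ are multiples of $\sigma'$, so they agree because $T$ preserves the trace.

Next we choose $\Xi$ and find operators $\hat\omega_i$ such that
\begin{equation}\label{eq:stationary}
\Tr_{\cH'}T(\rho_i\otimes\hat\omega_i)=\hat\omega_i,\qquad\hat\omega_i\ge\xi_i,\qquad\Tr(\hat\omega_i-\xi_i)\le3C_0\mu w.
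\end{equation}
Write $\zeta_i=n_{\rho_i}(-)\le\zeta$. By the same comparison of blocks, an operator $\hat\omega_i=X_i\oplus J_in_{\rho_i}$ satisfies the first condition as soon as
\begin{equation}\label{eq:balance}
X_i=\Theta_i(X_i)+J_i(1-\zeta_i)\Xi(\rho_i)+J_i\zeta_i\Tr_{\cH'}\vartheta.
\end{equation}

In case (a), take $\zeta=\eta/2$, $\Xi(X)=\Tr(X)\xi$ and $J_i=\eta/(1-\zeta_i)\le2\eta$. Then \eqref{eq:balance} is solved by $X_i=\xi_i+J_i\zeta_i\sum_{t\ge0}\Theta_i^t(\Tr_{\cH'}\vartheta)$. By \eqref{eq:theta},
\begin{equation}
\Tr(\hat\omega_i-\xi_i)\le J_i\zeta_i/\eta+J_iC_0w\le3C_0\eta w.
\end{equation}

In case (b), let the Choi operator of $\Xi_0$ be at least $cI$ with $c>0$, and take $\zeta=\min\{\frac12,\frac{c}{2\mu}\}$. We use a test for which $n_{\rho_i}$ does not depend on $i$. For every state $\psi$ on $\cQ$, the map
\begin{equation}
\Xi_\psi(X)=\frac{\Xi_0(X)-2\mu\zeta_1\Tr(X)\psi}{2\mu(1-\zeta_1)}
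\end{equation}
is completely positive and trace nonincreasing. Let $\vartheta_\psi$ be the corresponding state \eqref{eq:vartheta}. By Brouwer's theorem, the continuous map $\psi\mapsto\Tr_{\cH'}\vartheta_\psi$ has a fixed point $\psi$. With $\Xi=\Xi_\psi$, equation \eqref{eq:balance} holds for $X_i=\xi$ and $J_i=2\mu$. The resulting $\hat\omega_i$ satisfies \eqref{eq:stationary} and does not depend on $i$.

Finally, let $\tau$ and $\omega_i$ be the normalizations of $\hat\tau$ and $\hat\omega_i$. From \eqref{eq:nu} and \eqref{eq:stationary} we get
\begin{equation}
\norm[1]{\omega_i-\nu_i}\le2\norm[1]{\hat\omega_i-\nu_i}\le2\delta+6C_0\mu w.
\end{equation}
The difference $T(\rho_i\otimes\nu_i)-\Theta(\rho_i\otimes\nu_i)$ is positive and has trace at most $\delta$. Therefore $\norm[1]{T(\rho_i\otimes\omega_i)-\rho'_i\otimes\omega_i}\le2\delta+2\norm[1]{\omega_i-\nu_i}\le\epsilon$.
\end{proof}

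\section{Channels coupled to a ladder}\label{sec:ladder}

We now describe the translation invariant operations from which the maps $\Theta$ will be built.

\begin{definition}
A \emph{ladder map} $\Lambda$ from $\cH$ to $\cH'$ is given by finitely many Laurent polynomials $K_j(z)=\sum_hK_{j,h}z^h$ with coefficients $K_{j,h}:\cH\to\cH'$. It acts on operators on $\cH\otimes\ell^2(\Z)$ with the Kraus operators $K_j(W)=\sum_hK_{j,h}\otimes W^h$. For $z\in\C\setminus\{0\}$ we write $\Lambda_z(X)=\sum_jK_j(z)XK_j(z)^*$. We call $\Lambda$ a \emph{ladder channel} if $\Lambda_z$ preserves the trace whenever $|z|=1$. In this case its \emph{drift} on a state $\rho$ is
\begin{equation}
v^\Lambda_\rho(z)=\sum_j\Tr\left[z\frac{\mathrm{d}K_j}{\mathrm{d}z}(z)\,\rho\,K_j(z)^*\right],\qquad|z|=1.
\end{equation}
\end{definition}
With $c_{hh'}=\sum_j\Tr K_{j,h}\rho K_{j,h'}^*$, a ladder channel satisfies
\begin{equation}\label{eq:moments}
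\sum_{h,h'}c_{hh'}z^{h-h'}=1,\qquad\sum_{h,h'}c_{hh'}\frac{h+h'}{2}z^{h-h'}=v^\Lambda_\rho(z)
\end{equation}
on the unit circle. The second identity uses the derivative of the first, and it shows that the drift is a real trigonometric polynomial. By the product rule, drifts add under composition:
\begin{equation}\label{eq:chain}
v_\rho^{\Lambda'\circ\Lambda}(z)=v^\Lambda_\rho(z)+v^{\Lambda'}_{\Lambda_z(\rho)}(z).
\end{equation}

The entropic conditions enter the construction only through the next proposition. Its proof uses the first order condition at the input of least entropy production, an idea that appears in \cite{kolchinsky2017dependence}.

\begin{proposition}\label{prop:lift}
Let $S:\cB(\cH)\to\cB(\cH')$ be a channel, and let $\mathcal{C}$ be a compact convex set of states containing $\rho_1,\ldots,\rho_m$. Suppose that $\D{\rho}{\sigma}\ge\D{S(\rho)}{\sigma'}$ for all $\rho\in\mathcal{C}$. Then for every $\kappa>0$ there are a ladder channel $\Lambda$ and integers $\ell_i\ge0$ such that
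\begin{equation}
\Lambda_1=S,\qquad\Lambda_z(\sigma)\le e^{-\kappa}\sigma'\ \text{ for }|z|=e^{\kappa/2},\qquad|v^\Lambda_{\rho_i}(1)-\ell_i|\le7.
\end{equation}
If $\mathcal{C}$ consists of all states in the linear span of the $\rho_i$, then one can take $\ell_1=\cdots=\ell_m=0$.
\end{proposition}
\begin{proof}
The function $\Delta(\rho)=\D{\rho}{\sigma}-\D{S(\rho)}{\sigma'}$ is continuous, and it is convex by \eqref{eq:holevo} and the monotonicity of $I_p$. Choose $\lambda>0$ with $\lambda\log\dim\cH\le\kappa$. Let $\rho_*$ minimize $\Delta-\lambda H$ on $\mathcal{C}$, and let $\gamma$ be the minimum, so that $\gamma\ge-\kappa$.

Fix $i$ and put $\rho(t)=(1-t)\rho_*+t\rho_i$. For $0<t<1$ we have
\begin{equation}
\begin{aligned}
\Delta(\rho(t))-\Delta(\rho_*)&\le t\,[\Delta(\rho_i)-\Delta(\rho_*)],\\
H(\rho(t))-H(\rho_*)&\ge t\,[H(\rho_i)-H(\rho_*)+\D{\rho_i}{\rho(t)}].
\end{aligned}
\end{equation}
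If $\supp\rho_i\not\subseteq\supp\rho_*$, then $\D{\rho_i}{\rho(t)}\to\infty$ as $t\to0$, which contradicts minimality. Hence $\supp\rho_i\subseteq\supp\rho_*$, and consequently $\supp S(\rho_i)\subseteq\supp S(\rho_*)$. It follows that $\rho(t)$ is a state and $(\Delta-\lambda H)(\rho(t))$ is differentiable for all $t$ near $0$. The derivative at $0$ is $\gamma_i-\gamma$, where
\begin{equation}\label{eq:gammai}
\gamma_i=\Tr\rho_i(\log A_0-\log\sigma)-\Tr S(\rho_i)(\log B_0-\log\sigma').
\end{equation}
Here $A_0=\rho_*^{1+\lambda}$, $B_0=S(\rho_*)$, and their logarithms are taken on their supports. Minimality implies $\gamma_i\ge\gamma$. If $\mathcal{C}$ consists of all states in the span, then it contains $\rho(t)$ also for small negative $t$, so $\gamma_i=\gamma$.

Let $A=A_0+cI$ and $B=B_0+c\norm{S(I)}I$ with $c>0$. These operators are invertible, and $S(A)\le B$ because $A_0\le\rho_*$. By the inclusions of the supports, we can take $c$ so small that replacing $A_0,B_0$ with $A,B$ changes \eqref{eq:gammai} by at most $\kappa$ for every $i$. Define operators with integer spectra by
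\begin{equation}
N_1=\left\lfloor\frac{-\log\sigma}{\kappa}\right\rfloor,\quad N_2=\left\lceil\frac{-\log A}{\kappa}\right\rceil,\quad N_3=\left\lfloor\frac{-\log B}{\kappa}\right\rfloor,\quad N_4=\left\lceil\frac{-\log\sigma'}{\kappa}\right\rceil,
\end{equation}
and let $n_0=\lfloor\gamma/\kappa\rfloor+2\ge1$. With Kraus operators $S_j$ of $S$, set
\begin{equation}
K_j(z)=z^{-n_0}z^{-N_4}z^{N_3}S_jz^{-N_2}z^{N_1}.
\end{equation}
This is a ladder channel with $\Lambda_1=S$. For $|z|^2=e^\kappa$, we apply the factors one by one and use
\begin{equation}
e^{\kappa N_1}\sigma\le I,\quad e^{-\kappa N_2}\le A,\quad S(A)\le B,\quad e^{\kappa N_3}B\le I,\quad e^{-\kappa N_4}\le\sigma'.
\end{equation}
This gives $\Lambda_z(\sigma)\le e^{-\kappa n_0}\sigma'\le e^{-\kappa}\sigma'$. By \eqref{eq:chain},
\begin{equation}
v^\Lambda_{\rho_i}(1)=\Tr\rho_i(N_1-N_2)+\Tr S(\rho_i)(N_3-N_4)-n_0.
\end{equation}
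Each of the four roundings lowers this value by at most $1$, and $1<n_0-\gamma/\kappa\le2$. Thus it lies between $(\gamma_i-\gamma)/\kappa-7$ and $(\gamma_i-\gamma)/\kappa$, and we can take $\ell_i=\lfloor(\gamma_i-\gamma)/\kappa\rfloor$.
\end{proof}

To obtain a finite catalyst, we restrict the ladder to $\C^L$, with the reference state
\begin{equation}
\tau_L\propto\sum_{x=1}^Le^{-\kappa x}\proj{x},\qquad\|\tau_L^{-1}\|\le Le^{\kappa L}.
\end{equation}
A \emph{cutoff} is a nonzero smooth function $\chi:\mathbb{R}\to[0,1]$ with compact support in $(0,1)$. In products of operators, $\chi$ stands for $\sum_{x=1}^L\chi(x/L)\proj{x}$, and similarly for other functions on $[0,1]$. For large $L$, a fixed ladder map applied after $\chi$ does not lead out of $\C^L$.

\begin{lemma}\label{lem:reference}
Let $\Lambda$ be a ladder map with $\Lambda_z(\sigma)\le\theta\sigma'$ for $|z|=e^{\kappa/2}$, where $0<\theta<1$. Then
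\begin{equation}
P\Lambda(\sigma\otimes\tau_L)P\le\sigma'\otimes\tau_L,\qquad\Lambda(\sigma\otimes\chi^2\tau_L)\le\sigma'\otimes\left(\chi^2+O(L^{-2})\right)\tau_L
\end{equation}
for every cutoff $\chi$, where the error term is a scalar.
\end{lemma}
\begin{proof}
Let $C_j={\sigma'}^{-1/2}K_j(e^{\kappa/2}W)\sigma^{1/2}$. Since $W$ is unitary, the assumption gives $\sum_jC_jC_j^*\le\theta I$. Let $\tau_\infty$ be the diagonal matrix with entries $e^{-\kappa x}$, $x\in\Z$. It satisfies $W\tau_\infty^{1/2}=\tau_\infty^{1/2}e^{\kappa/2}W$, so for every real diagonal $F$ of finite support
\begin{equation}
\Lambda(\sigma\otimes F^2\tau_\infty)=(\sigma'\otimes\tau_\infty)^{1/2}\Big(\sum_jC_jF^2C_j^*\Big)(\sigma'\otimes\tau_\infty)^{1/2}.
\end{equation}
Taking $F=P$ and compressing to $\C^L$ gives the first inequality. For the second, write $C_j\chi=\chi C_j+E_j$, where $E_j=O(1/L)$. Then
\begin{equation}
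\sum_jC_j\chi^2C_j^*\le\frac1\theta\sum_j\chi C_jC_j^*\chi+\frac1{1-\theta}\sum_jE_jE_j^*\le\chi^2+O(L^{-2})I.
\end{equation}
For large $L$ the left hand side is supported on $\cH'\otimes\C^L$, so we may compress again.
\end{proof}

The other state of the ladder will be spread over all levels and have its momentum near $z=1$. Let $g$ be a strictly positive trigonometric polynomial with $\int g=1$, and put $G=\Op(g)$. Then $G\ge(\min g)I$, and all diagonal entries of $G$ are $1$. By mixing a Fej\'er kernel with a small constant, we can make $\int fg$ arbitrarily close to $f(1)$ for any finite set of continuous functions $f$. We call this choosing $g$ \emph{concentrated}. We also write
\begin{equation}
u(z)=\tfrac14|z-1|^2.
\end{equation}

For a cutoff $\chi$, the $(x,y)$ entry of $W^h\chi G\chi W^{-h'}$ is $\chi(\frac{x-h}{L})\chi(\frac{y-h'}{L})$ times the coefficient of $z^{x-y}$ in $z^{h-h'}g$. A Taylor expansion at $(x+y)/(2L)$ gives
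\begin{equation}\label{eq:taylor}
W^h\chi G\chi W^{-h'}=\Op\left(\Big(\chi^2-\frac{h+h'}{2L}(\chi^2)'\Big)z^{h-h'}g\right)+O(L^{-2}).
\end{equation}
For $h=h'=0$ this holds for every smooth real function $\chi$ on $[0,1]$.

\begin{lemma}\label{lem:expansion}
Let $\Lambda$ be a ladder channel, $\rho$ a state and $\chi$ a cutoff. Then
\begin{equation}\label{eq:firstorder}
\Tr_{\cH'}\Lambda(\rho\otimes\chi G\chi)=\chi G\chi-\frac1L\Op\left((\chi^2)'v^\Lambda_\rho g\right)+O(L^{-2}).
\end{equation}
Moreover, with a constant $C_\Lambda$ that depends only on $\Lambda$,
\begin{equation}\label{eq:zerothorder}
\frac1L\norm[1]{\Lambda(\rho\otimes\chi G\chi)-\Lambda_1(\rho)\otimes\chi G\chi}\le C_\Lambda\Big(\int ug\Big)^{1/2}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The left hand side of \eqref{eq:firstorder} is $\sum_{h,h'}c_{hh'}W^h\chi G\chi W^{-h'}$, so the claim follows from \eqref{eq:taylor} and \eqref{eq:moments}.

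Let $V$ and $V_1$ be the isometries with components $K_j(W)$ and $K_j(1)\otimes I$. Each $K_j(z)-K_j(1)$ is divisible by $z-1$, so $(V-V_1)^*(V-V_1)\le\frac14C_\Lambda^2\,I\otimes u(W)$ for some $C_\Lambda$. The positive operator $Y=\chi G\chi/L$ has trace at most $1$. Hence the left hand side of \eqref{eq:zerothorder} is at most
\begin{equation}
2\norm[2]{(V-V_1)(\rho\otimes Y)^{1/2}}\le C_\Lambda\left(\Tr u(W)Y\right)^{1/2}.
\end{equation}
By \eqref{eq:taylor}, $\Tr u(W)Y$ converges to $\int_0^1\chi^2\cdot\int ug\le\int ug$.
\end{proof}

\section{Conditions for blind and partially informed catalysis}\label{sec:conditions}

We first combine these results to characterize blind catalysts. The main point is to make $\xi-\Theta_i(\xi)$ a completely positive function of $\rho_i$ while keeping its trace of order $1/L$, with a constant that does not depend on $\kappa$.

\begin{theorem}\label{thm:blind}
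Let $(\rho_1,\ldots,\rho_m,\sigma)$ and $(\rho'_1,\ldots,\rho'_m,\sigma')$ be boxes. The following are equivalent:
\begin{enumerate}
\item for every $\epsilon>0$ there is a blind $\epsilon$-catalyst,
\item there is a channel $S$ such that $S(\rho_i)=\rho'_i$ for all $i$ and $\D{\rho}{\sigma}\ge\D{S(\rho)}{\sigma'}$ for every state $\rho$ in the linear span of $\rho_1,\ldots,\rho_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:necessary}, it remains to show that (ii) implies (i). If $\sigma$ is in the span, then (ii) forces $S(\sigma)=\sigma'$ and the one-dimensional catalyst works. Suppose therefore that $\sigma$ is not in the span. The $\rho'_i$ satisfy every linear relation among the $\rho_i$. Hence a blind $\epsilon$-catalyst for a maximal linearly independent subfamily works for the whole family, with the error multiplied by a fixed constant. We may thus assume that the $\rho_i$ are linearly independent. Choose Hermitian $F_i$ with $\Tr F_i\rho_j=1_{i=j}$, and let $c_F=\sum_i\norm{F_i}$.

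Let $0<\delta<\frac12$. We choose the parameters in the following order.
\begin{enumerate}[1)]
\item Take a cutoff $\chi$ equal to $1$ on $[\delta^2,1-\delta^2]$ such that $\bar\chi=\sqrt{1-\chi^2}$ is also smooth (the sine and cosine of a bump function will do). Let $a=14c_F\norm{\chi'}+2$.
\item Let $\kappa=\delta/(a+1)$, and take $\Lambda$ from Proposition~\ref{prop:lift} with $\ell_i=0$. The drifts $v_i=v^\Lambda_{\rho_i}$ satisfy $|v_i|\le7+c_v\sqrt u$ for some constant $c_v$. Let $M=(c_Fc_v\norm{\chi'})^2$.
\item Take $g$ so concentrated that $M\int ug\le1$ and $C_\Lambda(\int ug)^{1/2}\le\delta$.
\item Take $L$ large and let $\eta=a/L$.
\end{enumerate}
Since $2t\le1+t^2$, these choices ensure the pointwise bound
\begin{equation}\label{eq:pointwise}
c_F|(\chi^2)'v_i|\le2c_F\norm{\chi'}\chi\,(7+c_v\sqrt u)\le a-1+M\chi^2u.
\end{equation}

We apply case (b) of Proposition~\ref{prop:renewal} with $\cQ=\C^L$, $\tau_0=\tau_L$ and $\xi=\nu_i=G/L$. With the contraction $R=(I+W^{-1})/2$, define
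\begin{multline}
\Theta(X)=(1-\eta)\Big[\Big(1-\frac ML\Big)\Lambda(\chi X\chi)+\frac ML\,\sigma'\otimes R\chi(\Tr_\cH X)\chi R^*\\
+\sigma'\otimes\bar\chi(\Tr_\cH X)\bar\chi\Big].
\end{multline}
The first term performs the transformation. The second damps the momenta away from $z=1$, where the drift may be large. The third leaves the ends of the ladder alone.

Clearly $\Theta^*(I)\le(1-\eta)I$. Lemma~\ref{lem:reference} applies to $\Lambda$. It also applies to $R$, with one-dimensional input and output, because $|1+z^{-1}|/2\le(1+e^{-\kappa/2})/2<1$ for $|z|=e^{\kappa/2}$. Therefore
\begin{equation}
\Theta(\sigma\otimes\tau_L)\le(1-\eta)(1+O(L^{-2}))\,\sigma'\otimes\tau_L,
\end{equation}
and \eqref{eq:theta} holds for large $L$.

Next we compute the change in the state of the ladder. On the unit circle $|1+z^{-1}|^2/4=1-u$, so \eqref{eq:taylor} gives
\begin{equation}
\begin{aligned}
R\chi G\chi R^*&=\chi G\chi-\Op(\chi^2ug)+O(L^{-1}),\\
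\chi G\chi+\bar\chi G\bar\chi&=G+O(L^{-2}).
\end{aligned}
\end{equation}
The second line is a discrete analogue of the IMS localization formula \cite{cycon1987schrodinger}. Together with \eqref{eq:firstorder}, these show that $\xi-\Theta_i(\xi)=Z+Y_i$ with Hermitian operators
\begin{equation}
Z=L^{-2}\Op\left((a+M\chi^2u)g\right),\qquad Y_i=L^{-2}\Op\left((\chi^2)'v_ig\right)+O(L^{-3}).
\end{equation}
By \eqref{eq:pointwise} and Lemma~\ref{lem:garding}, $Z\pm c_FY_i\ge L^{-2}(G-o(1)I)$. For large $L$ we thus have
\begin{equation}\label{eq:domination}
\pm c_FY_i\le Z-cI,\qquad\text{where }c=\frac{\min g}{2L^2}>0.
\end{equation}

Consider the map
\begin{equation}
\Xi_0(X)=\Tr(X)Z+\sum_i\Tr(F_iX)Y_i.
\end{equation}
It satisfies $\Xi_0(\rho_i)=\xi-\Theta_i(\xi)$ exactly, and its Choi operator is $I\otimes Z+\sum_iF_i^T\otimes Y_i$. In general, $\pm A\le A'$ and $\pm B\le B'$ imply $\pm A\otimes B\le A'\otimes B'$, as one sees by adding the positive operators $(A'+A)\otimes(B'\mp B)$ and $(A'-A)\otimes(B'\pm B)$. Hence \eqref{eq:domination} gives $\pm\sum_iF_i^T\otimes Y_i\le I\otimes(Z-cI)$, and the Choi operator lies between $cI$ and $2I\otimes Z$. In particular it is positive definite, and $\Xi_0^*(I)\le2(\Tr Z)I$. Since $\Tr Z\le(a+M\int ug)/L$, we can take $\mu=2(a+1)/L$. As $w\le\kappa L+O(\log L)$, for large $L$ we get
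\begin{equation}
\mu w\le2(a+1)\kappa+o(1)\le3\delta.
\end{equation}

It remains to check the accuracy. The diagonal of $\xi$ is constant, so $\Tr\bar\chi^2\xi$ and $\Tr(1-\chi)^2\xi$ are at most $2\delta^2+o(1)$. Also $\norm[1]{\chi\xi\chi-\xi}\le2(\Tr(1-\chi)^2\xi)^{1/2}$. Using \eqref{eq:zerothorder} and $\Lambda_1(\rho_i)=\rho'_i$, we find for large $L$
\begin{equation}
\norm[1]{\Theta(\rho_i\otimes\xi)-\rho'_i\otimes\xi}\le\delta+2\sqrt2\,\delta+2\delta^2+o(1)\le5\delta.
\end{equation}
Proposition~\ref{prop:renewal} now provides a blind $(30+36C_0)\delta$-catalyst. The constant $C_0$ depends only on the initial box, and $\delta$ was arbitrary.
\end{proof}

When the entropic condition holds only on the convex hull, the integers $\ell_i$ may be positive and depend on $i$, so the ladder climbs at a speed that depends on the index. We then occasionally estimate the index, lower the ladder by the estimated gain, and forget the estimate. The same estimate can be used to refresh a state $\varphi_i$ held by the catalyst.

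\begin{theorem}\label{thm:informed}
Let $(\rho_1,\ldots,\rho_m,\sigma)$ and $(\rho'_1,\ldots,\rho'_m,\sigma')$ be boxes such that $\rho_1,\ldots,\rho_m,\sigma$ are distinct. Let $\varphi_1,\ldots,\varphi_m$ be states on $\cE$ and let $\pi=I/\dim\cE$. The following are equivalent:
\begin{enumerate}
\item for every $\epsilon>0$ there is an $\epsilon$-catalyst such that $(\omega_i)_i$ is $\epsilon$-equivalent to $(\varphi_i)_i$,
\item there is a channel $S$ with $S(\rho_i\otimes\varphi_i)=\rho'_i\otimes\varphi_i$ for all $i$, and \eqref{eq:informedlaw} holds for every probability vector $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Again it remains to show that (ii) implies (i). Fix a cutoff $\chi$. Let $c_\chi=\norm{(\chi^2)'}/\int_0^1\chi^2$ and $\beta=\chi G\chi/\Tr\chi G\chi$. By \eqref{eq:firstorder} and \eqref{eq:tracenorm}, if a ladder channel has drift $v$ on its input state and the ladder starts in $\beta$, then the final marginal $\beta'$ of the ladder satisfies
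\begin{equation}\label{eq:displacement}
\norm[1]{\beta'-\beta}\le\frac{c_\chi}{L}\int|v|g+o(L^{-1}).
\end{equation}

Let $0<\delta<1$. We choose the parameters in the following order.
\begin{enumerate}[1)]
\item Let $a=11c_\chi/\delta$ and $\kappa=\delta/a$, and take an integer $b\ge0$ with $e^{\kappa b}\ge\dim\cE$.
\item Apply Proposition~\ref{prop:lift} to $S$, the states $\rho_i\otimes\varphi_i$, their convex hull, and the reference states $\sigma\otimes\pi$ and $\sigma'\otimes\pi$. This gives a ladder channel $\Lambda$ from $\cH\otimes\cE$ to $\cH'\otimes\cE$ and integers $\ell_i\ge0$. Let $C$ bound $|v^\Lambda_\rho(1)-\ell_j|$ for all states $\rho$ on $\cH\otimes\cE$ and all $j$.
\item Since the $\rho_i$ are distinct, there are $k\ge1$ and a POVM on $\cH^{\otimes k}$ whose outcome probabilities $p(j|i)$ on $\rho_i^{\otimes k}$ satisfy $1-p(i|i)\le\min\{\frac\delta2,\frac1{2C+2}\}$.
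\item Take an integer $n\ge\max\{b,2k/\delta\}$ and let $N=n+k$.
\item Take $g$ sufficiently concentrated, then $L$ large, and let $\eta=a/L$.
\end{enumerate}

Let $\cQ=\bigoplus_{t=0}^{N-1}\cQ_t$, where $\cQ_t=\cH^{\otimes\max\{t-n,0\}}\otimes\cE\otimes\C^L$, and let
\begin{equation}
\tau_0=\frac1N\bigoplus_{t=0}^{N-1}\sigma^{\otimes\max\{t-n,0\}}\otimes\pi\otimes\tau_L.
\end{equation}
We define a completely positive trace nonincreasing map $\Psi:\cB(\cH\otimes\cQ)\to\cB(\cH'\otimes\cQ)$. It measures $t$ and moves to the summand $t+1$ modulo $N$, as follows.
\begin{itemize}
\item For $t<n$ it applies $\Lambda$ and compresses the ladder to $\C^L$.
\item For $n\le t<N-1$ it stores the input and outputs $\sigma'$.
\item For $t=N-1$ it measures the input together with the $k-1$ stored systems, discards them and outputs $\sigma'$. On outcome $j$ it replaces the state of $\cE$ with $\varphi_j$, applies $W^{-n\ell_j-b}$, and compresses the ladder to $\C^L$.
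\end{itemize}
We have $\Psi(\sigma\otimes\tau_0)\le\sigma'\otimes\tau_0$. For $t<n$ this is Lemma~\ref{lem:reference}, for the storing steps it is an equality, and for the last step it follows from $e^{-\kappa(n\ell_j+b)}\varphi_j\le\pi$. Thus $\Theta=(1-\eta)\Psi$ satisfies \eqref{eq:theta}. Since $w\le\kappa L+O(\log L)$, we also have $\eta w\le2\delta$ for large $L$.

We apply case (a) of Proposition~\ref{prop:renewal} with $\xi=\pi\otimes\beta$ on $\cQ_0$. For $t\le n$, let $\nu_{i,t}$ be the state $\varphi_i\otimes\beta$ on $\cQ_t$, and put $\nu_i=\frac1n\sum_{t<n}\nu_{i,t}$. By \eqref{eq:zerothorder}, for $g$ concentrated and $L$ large,
\begin{equation}\label{eq:onestep}
\norm[1]{\Psi(\rho_i\otimes\nu_{i,t})-\rho'_i\otimes\nu_{i,t+1}}\le\delta/n\qquad(t<n).
\end{equation}
Consequently $\norm[1]{\Theta(\rho_i\otimes\nu_i)-\rho'_i\otimes\nu_i}\le\eta+\delta/n+2/n\le5\delta$.

To compare $\xi_i$ with $\nu_i$, let $\Psi_i(X)=\Tr_{\cH'}\Psi(\rho_i\otimes X)$, which is a contraction in the trace norm. Consider the state $\beta_i=\sum_jp(j|i)\varphi_j\otimes\beta$ on $\cQ_0$. For large $L$, the compressions have no effect during one cycle started from $\beta_i$. The measured inputs are independent of those passed to $\Lambda$, so
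\begin{equation}
\Psi_i^N(\beta_i)=\sum_{j',j}p(j'|i)p(j|i)\,\varphi_j\otimes\beta'_{j'j}.
\end{equation}
Here $\beta'_{j'j}$ is the marginal of the ladder after $n$ applications of $\Lambda$ and the shift $W^{-n\ell_j-b}$, on the input $\rho_i^{\otimes n}\otimes\varphi_{j'}$. Let $v_{j'j}$ be the drift of this composite ladder channel on that input. Because $\Lambda_1(\rho_i\otimes\varphi_i)=\rho'_i\otimes\varphi_i$, equation \eqref{eq:chain} gives
\begin{equation}
|v_{ii}(1)|\le7n+b\le8n,\qquad|v_{j'j}(1)|\le Cn+b\le(C+1)n\quad\text{for all }j',j.
\end{equation}
The pairs other than $(i,i)$ have total probability at most $1/(C+1)$, so the average of $|v_{j'j}(1)|$ is at most $9n$. For $g$ concentrated, the average of $\int|v_{j'j}|g$ is then at most $10n$. From \eqref{eq:displacement} we obtain, for large $L$,
\begin{equation}
\norm[1]{\Psi_i^N(\beta_i)-\beta_i}\le11c_\chi N/L.
\end{equation}
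The same computation with $\pi$ in place of $\varphi_{j'}$ shows that $\norm[1]{\Psi_i^N(\xi)-\beta_i}=O(1/L)$. By contractivity, uniformly in $t\ge N$,
\begin{equation}
\norm[1]{\Psi_i^t(\xi)-\Psi_i^{t\bmod N}(\beta_i)}\le11c_\chi t/L+O(1/L).
\end{equation}

The operator $\xi_i=\sum_t\eta(1-\eta)^t\Psi_i^t(\xi)$ is an average over a geometric random variable $t$ with mean at most $L/a$. As $L\to\infty$, the probability of $t<N$ tends to zero and $t\bmod N$ becomes uniform. Therefore
\begin{equation}
\norm[1]{\xi_i-\frac1N\sum_{t=0}^{N-1}\Psi_i^t(\beta_i)}\le\frac{11c_\chi}{a}+o(1)=\delta+o(1).
\end{equation}
Replacing the average over $t<N$ with the average over $t<n$ changes it by at most $2k/N\le\delta$. Moreover $\norm[1]{\beta_i-\nu_{i,0}}\le\delta$, and \eqref{eq:onestep} gives $\norm[1]{\Psi_i^t(\nu_{i,0})-\nu_{i,t}}\le\delta$ for $t<n$. Altogether, $\norm[1]{\xi_i-\nu_i}\le5\delta$ for large $L$.

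Proposition~\ref{prop:renewal} gives an $\epsilon$-catalyst with $\norm[1]{\omega_i-\nu_i}\le\epsilon$, where $\epsilon=(30+24C_0)\delta$. On the subspace $\bigoplus_{t<n}\cQ_t\cong\cE\otimes\C^L\otimes\C^n$ we have $\nu_i=\varphi_i\otimes\beta\otimes I/n$. Hence there are channels taking every $\varphi_i$ to $\nu_i$ and back, and $(\omega_i)_i$ is $\epsilon$-equivalent to $(\varphi_i)_i$.
\end{proof}

The three basic levels of knowledge can now be compared.

\begin{corollary}\label{cor:three}
Suppose that $\rho_1,\ldots,\rho_m,\sigma$ are distinct.
\begin{enumerate}
\item An $\epsilon$-catalyst exists for every $\epsilon>0$ iff $\D{\rho_i}{\sigma}\ge\D{\rho'_i}{\sigma'}$ for all $i$.
\item An $\epsilon$-catalyst with $\max_{i,j}\norm[1]{\omega_i-\omega_j}\le\epsilon$ exists for every $\epsilon>0$ iff some channel maps each $\rho_i$ to $\rho'_i$ and \eqref{eq:secondlaw} holds for all probability vectors $\lambda$.
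\item A blind $\epsilon$-catalyst exists for every $\epsilon>0$ iff some channel maps each $\rho_i$ to $\rho'_i$ and \eqref{eq:secondlaw} holds for all real $\lambda$ such that $\sum_i\lambda_i\rho_i$ is a state.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from Remark~\ref{rem:register} and the case $m=1$ of Theorem~\ref{thm:blind}, which is the result of \cite{shiraishi2021quantum}. The second is Theorem~\ref{thm:informed} with $\cE=\C$, and the third is Theorem~\ref{thm:blind}.
\end{proof}

We call the catalysts in (ii) \emph{almost blind}.

\section{Application to state discrimination and channel simulation}\label{sec:applications}

For $r>0$, let $\gamma_r=(1-e^{-r})\proj{0}+e^{-r}\proj{1}$. The pair $(\proj{1},\gamma_r)$ has relative entropy $r$. It represents $r$ nats of asymmetric distinguishability \cite{wang2019resource}, or an amount $r$ of work in units of $k_BT$.

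\subsection{Composite null hypothesis}

Following \cite{bunth2020asymptotic}, we regard $\rho_1,\ldots,\rho_m$ as a composite null hypothesis and $\sigma$ as the alternative. Consider the target box $(\proj{1},\ldots,\proj{1},\gamma_r)$. Measuring the output of a transformation with an $\epsilon$-catalyst gives a test with type II error $e^{-r}$ and type I errors at most $\epsilon$. The test uses one copy of the system and borrows distinguishability from the catalyst, which it must return. A blind catalyst helps to tell the null hypothesis from the alternative, but says nothing about which member of the null hypothesis holds.

\begin{corollary}\label{cor:testing}
Suppose that $\rho_1,\ldots,\rho_m,\sigma$ are distinct and $r>0$. The target $(\proj{1},\ldots,\proj{1},\gamma_r)$ admits an $\epsilon$-catalyst for every $\epsilon>0$ iff
\begin{equation}
r\le\min_{\rho\in\mathcal{C}}\D{\rho}{\sigma}.
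\end{equation}
Here $\mathcal{C}$ is $\{\rho_1,\ldots,\rho_m\}$ for unrestricted catalysts, its convex hull for almost blind catalysts, and the set of states in its affine hull for blind catalysts.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:three} with the channel $X\mapsto\Tr(X)\proj{1}$.
\end{proof}

The first of these values is the Stein exponent for a composite i.i.d.\ null hypothesis \cite{bjelakovic2005quantum}. The other two can be strictly smaller.

\begin{example}\label{ex:qubit}
Let $\sigma=I/2$ on a qubit, and let $\rho_1,\rho_2,\rho_3$ have the Bloch vectors $(\frac12,\frac12,\frac12)$, $(\frac12,-\frac12,\frac12)$ and $(\frac34,0,\frac12)$. The relative entropy to $\sigma$ is a strictly increasing function of the length of the Bloch vector. The distances from the origin to the three-point set, to its triangle and to its plane are $\sqrt3/2$, $\sqrt2/2$ and $1/2$. The optimal values of $r$ are therefore approximately $0.447$, $0.277$ and $0.131$. In particular, the value for blind catalysts is not the limit of the values obtained as the dependence on $i$ tends to zero.
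\end{example}

\subsection{Work cost of a channel}

We finally consider a system whose state is completely unknown. The thermodynamic capacity \cite{faist2019thermodynamic} of a channel $S:\cB(\cH)\to\cB(\cH')$, relative to invertible Gibbs states $\sigma$ and $\sigma'$, is
\begin{equation}
\mathcal{T}(S)=\max_\rho\left[\D{S(\rho)}{\sigma'}-\D{\rho}{\sigma}\right].
\end{equation}

\begin{corollary}\label{cor:capacity}
For a channel $S$ and $r>0$, the following are equivalent:
\begin{enumerate}
\item for every $\epsilon>0$ there are states $\omega,\tau$ on a finite dimensional space, with $\tau$ invertible, and a channel $T$ with $T(\sigma\otimes\gamma_r\otimes\tau)=\sigma'\otimes\tau$, such that the map $\tilde T(X)=T(X\otimes\proj{1}\otimes\omega)$ satisfies
\begin{equation}
\Tr_{\cH'}\tilde T(X)=\Tr(X)\,\omega\quad\text{for all }X,\qquad\|\tilde T-S(\cdot)\otimes\omega\|_\diamond\le\epsilon,
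\end{equation}
\item $r\ge\mathcal{T}(S)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose states $\rho_1,\ldots,\rho_m$ that span $\cB(\cH)$. The diamond norm of a linear map on $\cB(\cH)$ is at most a constant times the largest trace norm of its values on the $\rho_i$, and this constant does not depend on the output space. Hence (i) says that blind $\epsilon$-catalysts exist for all $\epsilon>0$ for the initial box $(\rho_1\otimes\proj{1},\ldots,\rho_m\otimes\proj{1},\sigma\otimes\gamma_r)$ and the target box $(S(\rho_1),\ldots,S(\rho_m),\sigma')$. The channel required by Theorem~\ref{thm:blind} is obtained by discarding the second factor and applying $S$. The states in the span are those of the form $\rho\otimes\proj{1}$, so the remaining condition is that $\D{\rho}{\sigma}+r\ge\D{S(\rho)}{\sigma'}$ for every state $\rho$.
\end{proof}

Without a catalyst, Gibbs preservation implies $e^{-r}\tilde T(\sigma)\le\sigma'$, so at least the max-relative entropy $\log\|{\sigma'}^{-1/2}S(\sigma){\sigma'}^{-1/2}\|$ is needed as $\epsilon\to0$. Corollary~\ref{cor:capacity} lowers the single-shot cost to the asymptotic value of \cite{faist2019thermodynamic}, with a catalyst that is returned exactly whatever the input is. This is consistent with the impossibility result of \cite{son2024robust}, in which the catalyst would have to be returned for all states of the work system as well.

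\end{document}
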